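# Higher-Order Accuracy of Bootstrap Specification Tests for Multivariate Dynamic Regression Models without Cramér's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bootstrap is used in dynamic regressions because it is expected to be more accurate than the chi-square approximation. Existing justifications assume that the innovations satisfy Cramér's smoothness condition. We study what holds without it in stationary vector autoregressions of known order, with i.i.d. innovations that have finite moments and a nonsingular covariance matrix. For restrictions whose Jacobian with respect to the autoregressive coefficients has full row rank, the condition is superfluous if the last lag matrix is nonsingular. Edgeworth expansions of every order then hold, even for coin-flip innovations, and the bootstrap Wald test has size error $O(T^{-2})$. We then consider the generalized Durbin test of $N$ zero intercepts, with common regressors, independent regressor and error innovations, and a plug-in variance. Its bootstrap distribution is accurate to $o_p(T^{-1})$, on compact subsets of $(0,\infty)$, in every such system if and only if $N\ge4$. When the last lag matrix is nonsingular, the worst-case Edgeworth remainder has the exact exponent $(N+1)/4$.

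## 1 Introduction

Wald tests in systems of regression equations tend to reject too often, and the distortion grows with the number of equations. In static Gaussian systems, the test of Gibbons, Ross and Shanken (1989) removes it exactly. For systems whose regressors and errors follow a joint vector autoregression (VAR), Moriya and Noda (2026) propose a generalized Durbin (GD) estimator and calibrate its Wald test by a residual bootstrap. They establish first-order validity, but their simulations suggest much more. With ten equations and 100 observations, the nominal 5% chi-square test rejects about 20% of the time and the bootstrap test about 4.5%.

First-order validity cannot explain this gain, because the chi-square test has it too. The usual explanation is that the bootstrap reproduces the $T^{-1}$ term of an Edgeworth expansion. That argument needs Cramér's condition, which keeps a characteristic function away from modulus one at high frequencies. The condition fails for every discrete law. It also obstructs statements about size over a nonparametric class, since smooth laws can be arbitrarily close to discrete ones. It cannot simply be dropped for a sample mean (Singh, 1981), and Moriya and Noda do not impose it.

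This paper makes three contributions. Throughout, the VAR is stationary, its order is known, and its innovations are i.i.d. with finite moments.

First, serial dependence can take the place of Cramér's condition. For restrictions of full rank in the autoregressive coefficients, Edgeworth expansions of every order hold under every innovation law, provided the last lag matrix is nonsingular. For statistics built from first and second moments, its smallest singular value may be as small as $T^{-1/2+\delta}$. The conclusion fails at $T^{-1/2}$.

Second, for the GD intercept test the answer depends on the number of equations $N$. With a nonsingular last lag matrix, the Edgeworth remainder is at most $T^{-(N+1)/4+o(1)}$, and random-sign innovations attain this exponent.

Third, we derive the consequences for the bootstrap. Tests of the first kind have size error $O(T^{-2})$. The bootstrap GD test has size error $o(T^{-1})$ whenever $N\ge4$, with no rank condition on the last lag matrix, so white noise is included. For $N\le3$, its bootstrap distribution can fail to be accurate to $o_p(T^{-1})$. All upper bounds are uniform over innovation laws with bounded moments.

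Section 2 presents the model and the results. Section 3 records the implied rates, and Section 4 concludes. Proofs are in the Appendix.

### Related literature

Three strands of work bear on the problem. The first is the higher-order theory of the bootstrap (Beran, 1988; Hall, 1992; Horowitz, 2019). Its time-series versions include Götze and Hipp (1983, 1994), Bose (1988) for autoregressions, Hall and Horowitz (1996), and Andrews (2002). They assume Cramér-type or density conditions. Our passage from expansions to bootstrap accuracy follows this literature.

The second strand weakens Cramér's condition. Bai and Rao (1991) require it of one component only, and Angst and Poly (2017) use a weak version satisfied by many nonlattice discrete laws. In dynamical systems, Dolgopyat (1998) obtains cancellation from a nonvanishing interaction between past and future. Fernando and Liverani (2021) convert estimates of that kind into Edgeworth expansions for sums. Our first result rests on a related idea. It covers studentized statistics and is uniform in the innovation law, so it applies directly to the discrete bootstrap distribution.

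The third strand concerns quadratic forms in sums of independent vectors. Esseen (1945) used the curvature of the sphere in place of smoothness, and we adapt his argument. Bentkus and Götze (1997) and Götze and Zaitsev (2014) obtain the rate $O(T^{-1})$, the latter in dimension at least five. Lattice laws prevent any improvement of that rate. We pass it by using the randomness of the estimated long-run variance. Our differencing step is a form of the symmetrization in Götze (1979).

## 2 Model and Test

### 2.1 Setup

We consider $N$ equations with $r$ common regressors,
$$
y_t=\alpha+Bx_t+u_t,\qquad
\begin{pmatrix}x_t-\mu_x\\u_t\end{pmatrix}
=\sum_{j=1}^p\Psi_j\begin{pmatrix}x_{t-j}-\mu_x\\u_{t-j}\end{pmatrix}
+\begin{pmatrix}\varepsilon_{x,t}\\ \varepsilon_{u,t}\end{pmatrix}.
$$
The blocks $\Psi_{xu,j}$ and $\Psi_{ux,j}$ allow feedback in both directions. The observed vector $w_t=(x_t',y_t')'\in\mathbb R^m$, with $m=N+r$, satisfies
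$$
w_t-\mu=\sum_{j=1}^p\Phi_j(w_{t-j}-\mu)+\varepsilon_t,\qquad \operatorname{Var}\varepsilon_t=\Sigma,
$$
where $\Phi_j$ is similar to $\Psi_j$. We observe $w_{1-p},\dots,w_T$. The integers $N,r,p$ are fixed and known. Write $\Phi=(\Phi_1,\dots,\Phi_p)$ and $\Phi(1)=I-\sum_j\Phi_j$.

**Assumption 1.** The process is stationary. The parameter $(\mu,\Phi,\Sigma)$ lies in a fixed compact set on which the VAR is stable and $\Sigma$ is positive definite. The innovations are i.i.d. and centered, with $\mathbb E|\varepsilon_t|^j\le K_j$ for all $j$.

Each bound below is uniform over the models satisfying its assumptions, and uses only finitely many of the constants $K_j$.

The next assumption is needed only for the intercept test. Its first part is the error-block-diagonal (EBD) condition as maintained by Moriya and Noda.

**Assumption 2.** The vectors $\varepsilon_{x,t}$ and $\varepsilon_{u,t}$ are independent, and $I-\sum_j\Psi_{uu,j}$ has a uniformly bounded inverse.

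Some results also use the following condition.

**Assumption 3.** For fixed $c>0$ and $\delta\in(0,1/2]$, the smallest singular value of $\Phi_p$ is at least $cT^{-1/2+\delta}$.

Every fixed model with $\det\Phi_p\ne0$ satisfies it with $\delta=1/2$.

Each statistic $S\in\mathbb R^q$ considered below is asymptotically standard normal. It has a formal Edgeworth density
$$
\mathcal E_{T,k}(v)=\phi_q(v)\Big\{1+\sum_{j=1}^kT^{-j/2}\Pi_j(v;\theta)\Big\},
$$
constructed in Lemma 1. Here $\phi_q$ is the standard normal density, and $\theta$ collects $\mu$, $\Phi$ and finitely many innovation moments. The polynomial $\Pi_j$ has the parity of $j$. Hence the corresponding approximation for the Wald statistic $W=|S|^2$,
$$
F_{T,k}(x;\theta)=\int_{|v|^2\le x}\mathcal E_{T,k}(v)\,dv,
$$
is the $\chi^2_q$ distribution function plus terms in integer powers of $T^{-1}$. Throughout, $\mathcal I\subset(0,\infty)$ is any compact interval with nonempty interior.

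### 2.2 Restrictions on the dynamics

Let $\hat\mu$ be the sample mean, and let $\hat\Phi,\hat\Sigma$ be the least squares estimators in the VAR with an intercept. Let $h(\mu,\Phi,\Sigma)\in\mathbb R^q$ be smooth, and suppose that $\partial h/\partial\operatorname{vec}(\Phi)'$ has full row rank on the parameter set. Define
$$
S=\sqrt T\,\hat V^{-1/2}\{h(\hat\mu,\hat\Phi,\hat\Sigma)-h(\mu,\Phi,\Sigma)\}.\tag{1}
$$
The matrix $\hat V$ is a function of finitely many polynomial sample moments of $(w_t,\dots,w_{t-p})$. It has bounded derivatives of every order in a fixed neighborhood of the population moments, and at those moments it equals the asymptotic variance.

Examples include Granger causality restrictions and impulse responses with nonzero gradient in $\Phi$. Tests of the stronger exogeneity conditions of Moriya and Noda, which set $\Psi_{ux,j}=0$ or $\Psi_{ux,j}=0$ and $\Psi_{xu,j}=0$, are also covered.

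**Theorem 1 (Expansions of every order).** Suppose Assumptions 1 and 3 hold. If $\hat V$ involves sample moments of degree above two, suppose that $\delta=1/2$. Then, for the statistic (1) and every $k$,
$$
\sup_{\mathcal C\text{ convex}}\Big|\mathbb P(S\in\mathcal C)-\int_{\mathcal C}\mathcal E_{T,k}\Big|=O(T^{-(k+1)/2}).
$$

*Proof.* See Appendix A.4.

The mechanism is visible in an AR(1) with coefficient $\phi\ne0$. The score is $\sum_t\sum_{h\ge1}\phi^{h-1}\varepsilon_t\varepsilon_{t-h}$, so its weights pass through every small scale. At any high frequency, some lag contributes a phase that is too small to wrap around the circle but large enough to cause cancellation.

### 2.3 Restrictions on the intercepts

Regress $y_t$ on a constant, $x_t$, and $p$ lags of $y_t$ and $x_t$. Denote the coefficients by $\hat\gamma,\hat B,\hat\Psi_{uu,j},\hat\Lambda_j$, and put $\hat\Psi_{ux,j}=\hat\Lambda_j+\hat\Psi_{uu,j}\hat B$. With common regressors, the GD estimator is $(\hat\alpha,\hat B)$, where
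$$
\hat\alpha=\Big(I-\sum_j\hat\Psi_{uu,j}\Big)^{-1}\Big(\hat\gamma+\sum_j\hat\Psi_{ux,j}\bar x\Big).\tag{2}
$$
Indeed, at these values the second-step GD residuals equal the first-step residuals, and therefore solve the second-step normal equations.

Let $L=[-B,\ I_N]$ and $\Omega=\Phi(1)^{-1}\Sigma\Phi(1)'^{-1}$. Under Assumption 2, the asymptotic variance of $\hat\alpha$ is
$$
V=L\Omega L'+(\mu_x'\Sigma_{xx}^{-1}\mu_x)\,L\Sigma L'.
$$
We obtain $\hat V$ by substituting $\hat\mu,\hat\Phi,\hat\Sigma,\hat B$, and define
$$
S^{\rm GD}=\sqrt T\,\hat V^{-1/2}(\hat\alpha-\alpha),\qquad W^{\rm GD}=|S^{\rm GD}|^2.
$$
Theorem 1 does not apply to this statistic, because $\alpha=\mu_y-\Sigma_{yx}\Sigma_{xx}^{-1}\mu_x$ does not involve $\Phi$. Put
$$
\gamma_N=\min\Big\{\frac{N+1}{4},\ \frac{3N}{2N+2}\Big\}.
$$

**Theorem 2 (Expansion of the GD Wald statistic).** Suppose Assumptions 1 and 2 hold. Let $k\ge N$ and $\nu>0$.

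(i) We have $\sup_{x\in\mathcal I}|\mathbb P(W^{\rm GD}\le x)-F_{T,k}(x;\theta)|=O(T^{-\gamma_N+\nu})$.

(ii) If Assumption 3 also holds, the bound is $O(T^{-(N+1)/4+\nu})$.

*Proof.* See Appendix A.5.

The leading term of $S^{\rm GD}$ may lie on a lattice with spacing $T^{-1/2}$. Estimating $\Omega$ blurs the boundary of the acceptance region on that same scale. The curvature of the boundary then reduces the remaining lattice effect as $N$ grows.

### 2.4 The bootstrap Wald test

**Assumption 4.** Bootstrap samples are drawn from a stationary VAR($p$) with centered i.i.d. innovations. Its mean, its coefficients and each of its innovation moments are smooth functions of sample moments, in the same sense as $\hat V$. At the population moments, they equal their true values. For the GD test, the two innovation blocks are drawn independently.

Under the null hypothesis, this covers the null-imposed scheme in Table 1 of Moriya and Noda, implemented with known $p$, plug-in variances, centered residuals and a stationary start. We call this the *GD bootstrap*.

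Let $\mathbb P^*$ denote bootstrap probability. Let $c_a^*$ be the exact $(1-a)$-quantile of the bootstrap Wald statistic, for fixed $a\in(0,1)$.

**Theorem 3 (Bootstrap accuracy).** Suppose Assumption 4 holds, and let $\nu>0$.

(i) Under the conditions of Theorem 1,
$$
\sup_{x\in\mathcal I}|\mathbb P^*(W^*\le x)-\mathbb P(W\le x)|=O_p(T^{-3/2}).
$$
If $\delta=1/2$, then $\mathbb P(W>c_a^*)=a+O(T^{-2})$.

(ii) Under Assumptions 1 and 2, the corresponding distance for $W^{\rm GD}$ is $O_p(T^{-\gamma_N+\nu})$, and
$$
\mathbb P(W^{\rm GD}>c_a^*)=a+O(T^{-\gamma_N+\nu}).
$$
If Assumption 3 also holds with $\delta=1/2$, the size error is $O(T^{-2}+T^{-(N+1)/4+\nu})$.

*Proof.* See Appendix A.6.

### 2.5 Sharpness

**Theorem 4 (Lower bounds).**

(i) Consider a scalar AR(1) with coefficient $c_0/\sqrt T$, for fixed $c_0\in\mathbb R$, and independent symmetric $\pm1$ innovations. Let $S$ be the usual $t$-ratio for that coefficient. For every $k$, the error in Theorem 1 is at least $cT^{-1/2}$ for some $c>0$ and all large $T$.

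(ii) Let $\alpha=0$, $B=0$, $\mu_x=0$, $\Psi_p=I/2$, and $\Psi_j=0$ for $j<p$. Let all innovation coordinates be independent symmetric signs. There is $c>0$ such that, for every $k$ and all large $T$,
$$
\sup_{x\in\mathcal I}|\mathbb P(W^{\rm GD}\le x)-F_{T,k}(x;\theta)|\ge cT^{-(N+1)/4}.
$$
For the GD bootstrap, moreover,
$$
\liminf_{T\to\infty}\ \mathbb P\Big\{\sup_{x\in\mathcal I}|\mathbb P^*(W^{{\rm GD}*}\le x)-\mathbb P(W^{\rm GD}\le x)|\ge cT^{-(N+1)/4}\Big\}>0.
$$

*Proof.* See Appendix A.7.

We have $\gamma_N>1$ for $N\ge4$, whereas $(N+1)/4\le1$ for $N\le3$. Theorems 3 and 4 therefore give the following result.

**Corollary 1.** The GD bootstrap estimates the null distribution of $W^{\rm GD}$ on $\mathcal I$ with error $o_p(T^{-1})$, in every model satisfying Assumptions 1 and 2, if and only if $N\ge4$.

The "only if" part concerns the distribution function. We do not claim a lower bound for the rejection error at a prescribed level.

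## 3 Implications for Multiple-Equation Testing

The table gives the exponent $g$ for which Theorem 3(ii) bounds the size error of the bootstrap GD test by $O(T^{-g+\nu})$.

| Number of equations | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 25 |
|---|---|---|---|---|---|---|---|---|---|
| No rank condition on $\Phi_p$ | 1/2 | 3/4 | 1 | 6/5 | 5/4 | 9/7 | 21/16 | 15/11 | 75/52 |
| Fixed nonsingular $\Phi_p$ | 1/2 | 3/4 | 1 | 5/4 | 3/2 | 7/4 | 2 | 2 | 2 |

Moriya and Noda simulate systems with 5 and 10 equations, and test factor models on 6 and 25 portfolios. All four dimensions lie in the range where the bootstrap removes the $T^{-1}$ error. The constants depend on $N$, so the table does not say that adding equations improves accuracy at a given sample size.

## 4 Conclusion

In the dynamic regressions studied here, higher-order accuracy of the bootstrap need not come from smooth innovations. For restrictions on the dynamics, a nonsingular last lag matrix suffices. For the GD intercept test, four equations suffice, and three do not suffice for the bootstrap distribution.

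We have not shown that the exponent $3N/(2N+2)$ is optimal. The results do not cover estimated lag orders, conditional heteroskedasticity, equation-specific regressors, or innovations with only a little more than four moments.

## Appendix

### A.1 Preliminaries

Fix a small $\nu>0$, smaller than $\delta$ when Assumption 3 is used. Constants $c,C$ are uniform over the model class. In exponents $T^{C\nu}$, the constant $C$ depends only on dimensions. A quantity is *negligible* if it is $O(T^{-K})$ for every $K$. Each fixed $K$ requires only finitely many moments.

**Companion form.** Let $X_t\in\mathbb R^d$, with $d=mp$, stack $w_{t-1}-\mu,\dots,w_{t-p}-\mu$. Then $X_{t+1}=AX_t+J\varepsilon_t$, where $\|A^j\|\le C\rho^j$ for some $\rho<1$.

The matrix $[J,AJ,\dots,A^{p-1}J]$ is block triangular with identity diagonal blocks. Hence $\Gamma=\operatorname{Var}X_t\succeq cI$, and
$$
\max_{1\le h\le p}|QA^{h-1}J|\asymp|Q|\tag{A.1}
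$$
for every matrix $Q$ with $d$ columns. Also $\|A^{-1}\|\le C\|\Phi_p^{-1}\|$.

**Sample moments.** Put $U=(Z,Y,M)$, with the following components.

- $Z=T^{-1/2}\sum_t\varepsilon_tX_t'$.
- $Y$ consists of $T^{-1/2}\sum_t\varepsilon_t$, of $T^{-1/2}\sum_t(\varepsilon_t\varepsilon_t'-\Sigma)$, and of the end terms $Y_e=T^{-1/2}(X_{T+1}-X_1)$ and $T^{-1/2}(X_{T+1}X_{T+1}'-X_1X_1')$.
- $M$ consists of the centered and normalized sums of any monomials of degree at least three in $(X_t,\varepsilon_t)$ that are needed.

Thus $U=T^{-1/2}\sum_t\xi_t$, where $\xi_t$ is a centered polynomial in $(X_t,\varepsilon_t)$. Since $I-A$ and $I-A\otimes A$ are invertible, all first and second sample moments are affine in $(Z,Y)/\sqrt T$.

Write $\varphi(s)=\mathbb Ee^{is'U}$, with $s=(s_Z,s_Y,s_M)$. Let $\Lambda$ be the limiting covariance of $U$, which may be singular, and let $U_\infty\sim\mathcal N(0,\Lambda)$.

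Set $b=\lceil\log^2T\rceil$. Define $\tilde U$ by replacing $X_t$ in each $\xi_t$ by $\sum_{j=1}^bA^{j-1}J\varepsilon_{t-j}$. Every fixed moment of $U-\tilde U$ is negligible.

**Regular statistics.** Call $S$ *regular* if $S=\sqrt T\,\mathcal H(U/\sqrt T,1/T)$ whenever $U/\sqrt T$ is small, where $\mathcal H(0,\cdot)=0$ and $\mathcal H$ has bounded derivatives, including those in $\theta$. Then
$$
S=P_0U+T^{-1/2}P_1(U)+T^{-1}P_2(U)+\cdots,
$$
where the polynomial $P_j$ has the parity of $j+1$. We also require $P_0\Lambda P_0'=I$. Both (1) and $S^{\rm GD}$ are regular.

The moments of $U$ are bounded, by (A.2) below. We may therefore insert a factor $\chi_0(U/T^\nu)$ at negligible cost. Here $\chi_0$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two.

**Fourier transforms.** Write $f(u)=\int\hat f(s)e^{is'u}ds$, so that $\mathbb Ef(U)=\int\hat f\varphi$. Say that $f$ has *bandwidth* $\kappa\ge1$ in a group of variables if its derivatives of each order $j$ in those variables are $O(\kappa^j)$.

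Our test functions have support radius and bandwidth bounded by powers of $T$. Hence $\|\hat f\|_1$ is bounded by a power of $T$, and only frequencies $|s|\le T^K$, for some fixed $K$, matter. Integration by parts gives the following fact.

> **(F)** If $f(u)e^{-is_0'u}$ has bandwidth $\kappa$ in a group of variables, then $\hat f(s)$ is negligible wherever the corresponding part of $s-s_0$ has norm above $T^\nu\kappa$.

### A.2 Low frequencies

**Lemma 1.** Suppose Assumption 1 holds.

(i) For $|s|\le T^{1/2-\nu}$, up to a negligible term,
$$
|\varphi(s)|\le\exp(-s'\Lambda s/2+CT^{-\nu}|s|^2).
$$

(ii) There are polynomials $\mathcal D_j$ of the parity of $j$, with $\mathcal D_0=1$, such that the following holds. For each $K$, all large $k$, and $f$ of bandwidth $T^{1/10}$ supported in $|u|\le T$,
$$
\mathbb Ef(U)=\sum_{j=0}^kT^{-j/2}\,\mathbb E[\mathcal D_j(\partial)f(U_\infty)]+O(T^{-K}).
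$$

(iii) Let $S$ be regular. There are polynomials $\Pi_j$ of the parity of $j$, smooth in $\theta$, such that for each $K$ and all large $k$,
$$
\mathbb Ee^{i\tau'S}=\int e^{i\tau'v}\mathcal E_{T,k}(v)\,dv+O(T^{-K})\qquad\text{for }|\tau|\le T^{1/2-3\nu}.
$$

*Proof.* Joint cumulants of the $\xi_t$, and their derivatives in $\theta$, decay geometrically in the range of the time indices. By stationarity, for some $\rho_j<1$,
$$
\operatorname{cum}_j(s'U)=T^{1-j/2}\{k_j(s)+k_j^\circ(s)/T\}+O(\rho_j^T|s|^j).\tag{A.2}
$$
Here $k_j$ and $k_j^\circ$ are forms of degree $j$, smooth in $\theta$, and $k_2(s)=s'\Lambda s$.

We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). Suppose $n$ variables bounded by $H$ have a dependency graph of maximal degree $D$. Then the $j$th cumulant of their sum has modulus at most $2^{j-1}j^{j-2}n(D+1)^{j-1}H^j$.

Apply this to $s'\tilde U$, after setting to zero each truncated $\xi_t$ whose norm exceeds $T^{\nu/2}$. These modifications change $\varphi$ and each fixed cumulant negligibly. For $|s|\le T^{1/2-\nu}$ and large $T$, the $j$th cumulant divided by $j!$ is at most $T^{1-j\nu/3}$. The cumulant series therefore converges, and for a large fixed $j_0$,
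$$
\varphi(s)=\exp\Big\{\sum_{j=2}^{j_0}\frac{i^j\operatorname{cum}_j(s'U)}{j!}\Big\}+O(T^{-K}).
$$
Together with (A.2), this proves (i).

For (ii), fact (F) restricts attention to $|s|\le T^{1/9}$. There the exponent is $-s'\Lambda s/2+O(T^{-1/6})$. Expand the exponential in powers of $T^{-1/2}$ and integrate against $\hat f$.

For (iii), take $f=\chi_0(u/T^\nu)e^{i\tau'S(u)}$. If $|\tau|\le T^{1/12}$, apply (ii), expand $e^{i\tau'(S-P_0u)}$, and remove the cutoff. Each resulting Gaussian expectation is $e^{-|\tau|^2/2}$ times a polynomial in $i\tau$. This defines the $\Pi_j$. Their parity follows because the expansion is invariant under a simultaneous sign change of $T^{-1/2}$, $u$ and $\tau$.

If $|\tau|>T^{1/12}$, then (F) restricts $s$ to $P_0'\tau+O(T^\nu)$. There $s'\Lambda s\ge c|s|^2$. By (i), both sides of (iii) are negligible. ∎

### A.3 High frequencies

Consider the formal sum $T^{-1/2}\sum_{t\in\mathbb Z}s'\xi_t$. Let $D_0$ be its change when one innovation is replaced by an independent copy. For $h\ge1$, let $D_h$ be its mixed second difference under replacement of two innovations $h$ periods apart. Both series converge geometrically.

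If the innovation has independent blocks, we also allow only one block of the later innovation to be replaced.

**Lemma 2.** Suppose Assumption 1 holds. For $|s|\le T^K$ and $0\le h\le b$, up to a negligible term,
$$
|\varphi(s)|\le\exp\{-c\,(T/b)\,\mathbb E(1-\cos D_h)\}.
$$

*Proof.* Let $h\ge1$. Choose $n\asymp T/b$ pairs $(t_i,t_i+h)$, with the $t_i$ at least $4b$ from one another and from the ends of the sample. Condition on everything except the variables to be replaced at these dates.

The conditional characteristic function of $s'\tilde U$ has modulus $\prod_i|\varphi_i|$, where $\varphi_i$ comes from the summands involving pair $i$. These factors depend on disjoint sets of innovations, so they are independent.

For independent $\zeta_1,\zeta_2$ with independent copies $\tilde\zeta_1,\tilde\zeta_2$, two applications of Cauchy–Schwarz give
$$
|\mathbb Ee^{if(\zeta_1,\zeta_2)}|^4\le\mathbb E\cos\{f(\zeta_1,\zeta_2)-f(\tilde\zeta_1,\zeta_2)-f(\zeta_1,\tilde\zeta_2)+f(\tilde\zeta_1,\tilde\zeta_2)\}.
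$$
Hence $(\mathbb E|\varphi_i|)^4\le\mathbb E\cos D_h$, up to a negligible term. Multiplying over $i$ proves the claim. For $h=0$, use single dates and $|\varphi_i|^2$. ∎

The static sums in $Y$ have zero mixed difference, and the end terms telescope. Consequently, if $s_M=0$ and $h\ge1$,
$$
D_h=T^{-1/2}\,\eta_1's_ZA^{h-1}J\eta_0,\tag{A.3}
$$
where $\eta_0,\eta_1$ are independent differences of two copies of $\varepsilon_t$. From $1-\cos x\ge x^2/2-x^4/24$, we also have
$$
\mathbb E(1-\cos\eta_1'Q\eta_0)\ge c|Q|^2\qquad\text{when }|Q|\le c.\tag{A.4}
$$

**Lemma 3.** Suppose Assumption 1 holds and $|s|\le T^K$.

(i) Under Assumption 3, $\varphi(s)$ is negligible if $s_M=0$ and $|s_Z|\ge T^\nu$.

(ii) Under Assumption 3 with $\delta=1/2$, $\varphi(s)$ is negligible if $|s_Z|\ge T^\nu(1+|s_M|)$.

(iii) Suppose Assumption 2 holds with $B=0$, and let $z$ be either of the row blocks $Z_x,Z_u$ of $Z$. There is a set $\mathcal R\ni0$ such that $\varphi(s)$ is negligible if $s_M=0$ and $s_z\notin\mathcal R$. Any two points of $\mathcal R$ are either within $CT^\nu$ of each other or at least $c\sqrt T$ apart.

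*Proof.* (i) Let $j$ be the first index for which $|s_ZA^{j-1}|\le c_1\sqrt T$, where $c_1$ is small. Then $j\le C\log T$.

If $j=1$, this norm is at least $T^\nu$. Otherwise it is at least $c_1\sqrt T/\|A^{-1}\|\ge cT^\delta$. By (A.1), some $h\in[j,j+p)$ satisfies
$$
cT^\nu\le|s_ZA^{h-1}J|\le Cc_1\sqrt T.
$$
Equations (A.3) and (A.4) give $\mathbb E(1-\cos D_h)\ge cT^{2\nu-1}$. Now apply Lemma 2.

(ii) Let $D$ be the degree of $\xi_t$, and let $\|\cdot\|$ denote the coefficient norm of a polynomial. Put $X^{(h)}=\sum_{j\ne h}A^{j-1}J\varepsilon_{-j}$. We first show that, uniformly in $h$,
$$
\mathbb E\,Q(X^{(h)})^2\ge c\|Q\|^2\qquad\text{for all polynomials }Q\text{ of degree at most }D.\tag{A.5}
$$
Among the first $D+1$ groups of $p$ consecutive innovations, at least $D$ omit the index $h$. By (A.1) and the bound on $A^{-1}$, these groups contribute independent summands to $X^{(h)}$, each with covariance at least $cI$.

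Difference $Q(X^{(h)})$ once in each of $j$ such summands. The result is a multiple of the multilinear form of the homogeneous part $Q_j$, evaluated at independent differences, plus terms from higher degrees. Thus
$$
c\|Q_j\|\le2^j\{\mathbb EQ(X^{(h)})^2\}^{1/2}+C\sum_{l>j}\|Q_l\|.
$$
Downward induction on $j$ proves (A.5).

Now place the later innovation at time zero. Let $P(x)$ be the change in $T^{-1/2}\sum_{t\ge0}s'\xi_t$ caused by replacing it, as a function of $X_0=x$. This random polynomial is independent of the past. It is the sum of a constant, the term $T^{-1/2}\eta_1's_Zx$, and a polynomial of expected norm at most $C|s_M|/\sqrt T$.

With $\zeta,\tilde\zeta$ further independent copies of $\varepsilon_t$, we have in distribution
$$
D_h=P(X^{(h)}+A^{h-1}J\zeta)-P(X^{(h)}+A^{h-1}J\tilde\zeta).
$$
Let $\varrho_h$ be the norm of the derivative of $P$ in the direction $A^{h-1}J(\zeta-\tilde\zeta)$. As a polynomial in $X^{(h)}$, the difference $D_h$ is an average of translates of that derivative.

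On the event $|\zeta|,|\tilde\zeta|\le C_1$, this averaging is the identity plus a bounded degree-lowering operator. It therefore has a bounded inverse. By (A.5), conditionally on $(P,\zeta,\tilde\zeta)$, the second moment of $D_h$ is at least $c\varrho_h^2$ and its fourth moment is at most $C\varrho_h^4$. Hence, for a small $c_2$,
$$
\mathbb E[1-\cos D_h\mid P,\zeta,\tilde\zeta]\ge c\varrho_h^2\qquad\text{whenever }\varrho_h\le c_2.
$$

Choose $C_1$ large. By (A.1) and the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c$ on which
$$
|\zeta|,|\tilde\zeta|\le C_1,\qquad \max_{h\le p}\varrho_h\ge cT^{\nu-1/2},\qquad \varrho_h\le C\rho^hT^K\ \text{ for all }h.
$$
On this event, some $h\le b$ has $cT^{\nu-1/2}\le\varrho_h\le c_2$. This is immediate if no $\varrho_h$ exceeds $c_2$. Otherwise, let $h_0\le C\log T$ be the last index at which one does. Since $|\det A|\ge c$, the Cayley–Hamilton theorem gives $\varrho_{h_0}\le C\max_{1\le j\le d}\varrho_{h_0+j}$, so one of the next $d$ indices qualifies.

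It follows that $\sum_{h=1}^b\mathbb E(1-\cos D_h)\ge cT^{2\nu-1}$. Apply Lemma 2 to the largest term.

(iii) Replace only the block of the later innovation that corresponds to $z$. Define
$$
\mathsf d(Q)=\max_{h\le p}\big\|\exp(iT^{-1/2}\eta_1'QA^{h-1}J\eta_0)-1\big\|_{L^2},\qquad \mathcal R=\{\mathsf d\le T^{\nu-1/2}\}.
$$
Lemma 2 and (A.3) give the first assertion. For the second, $\mathsf d(Q-\tilde Q)\le\mathsf d(Q)+\mathsf d(\tilde Q)$. Also, (A.1) and (A.4) give $\mathsf d(Q)\ge c|Q|/\sqrt T$ when $|Q|\le c\sqrt T$. ∎

### A.4 Proof of Theorem 1

The linear part of $\sqrt T(\hat\Phi-\Phi)$ is $Z\Gamma^{-1}$. The linear parts for $\hat\mu$ and $\hat\Sigma$ involve only $Y$. The rank condition therefore gives
$$
|(P_0'\tau)_Z|\ge c|\tau|,\qquad (P_0'\tau)_M=0.
$$

Let $T^{1/2-3\nu}\le|\tau|\le T^K$. The function $\chi_0(u/T^\nu)e^{i\tau'(S-P_0u)}$ has bandwidth $T^{2\nu}(1+|\tau|/\sqrt T)$. By (F), only frequencies with
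$$
|s_Z|\ge c|\tau|,\qquad |s_M|\le T^{3\nu}(1+|\tau|/\sqrt T)
$$
contribute to $\mathbb Ee^{i\tau'S}$. By Lemma 3(i) or (ii), this expectation is negligible. Thus Lemma 1(iii) extends to every polynomial range of $\tau$.

Intersect a convex set with the ball of radius $T$. Bound its indicator from above and below by mollifications at scale $T^{-k-1}$. The Edgeworth integrals of these two functions differ by $O(T^{-k-1})$, by the standard bound for Gaussian measures of boundary layers of convex sets.

By Fourier inversion, the expectation of each function equals its Edgeworth integral up to $O(T^{-k-1})$, provided enough terms are included. Discarding the terms beyond order $k$ proves the theorem. ∎

When $\delta=1/2$, this proof applies to every regular statistic with the same $P_0$.

### A.5 Proof of Theorem 2

Replacing $y_t$ by $y_t-\alpha-Bx_t$ leaves $S^{\rm GD}$ unchanged. We may therefore take $\alpha=0$ and $B=0$. Write $S=S^{\rm GD}$ and $\mu^\circ=\Sigma_{xx}^{-1}\mu_x$.

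**Step 1: The first two terms.** The intercept normal equation shows that $\hat\alpha$ equals $\bar y-\hat B\bar x$ plus a smooth matrix function of the sample moments times $Y_e/\sqrt T$. Also $\hat B=\hat\Sigma_{ux}\hat\Sigma_{xx}^{-1}$. Hence $v=P_0U$ is a linear function of $Y_e$ plus
$$
T^{-1/2}\sum_t\ell(\varepsilon_t),\qquad \ell(\varepsilon)=V^{-1/2}\{L\Phi(1)^{-1}\varepsilon-\varepsilon_u\varepsilon_x'\mu^\circ\}.
$$
Independence of the two blocks gives $\operatorname{Var}\ell(\varepsilon_t)=I_N$.

On the set where $|u|\le2T^\nu$ and $|v|\asymp1$, write
$$
|S|=|v|+T^{-1/2}R_1(u)+T^{-1}R_2(u).
$$
All derivatives of $R_1$ are $O(T^{2\nu})$, and all derivatives of $R_2$ are $O(T^{4\nu})$.

The matrix $Z$ first enters $\hat\Sigma$ through $-Z\Gamma^{-1}Z'/T$. It first enters $\hat\Phi(1)$ through $-Z\Gamma^{-1}E/\sqrt T$, where $E=(I_m,\dots,I_m)'$. Put
$$
\tilde v=V^{-1/2}v,\qquad g_1(v)=\Phi(1)'^{-1}L'\tilde v,\qquad g_2(v)=\Gamma^{-1}E\Omega L'\tilde v.
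$$
Differentiating $W=T\hat\alpha'\hat V^{-1}\hat\alpha$ shows that the part of $R_1$ involving $Z$ is
$$
\frac{\tilde v'Z_u\Gamma^{-1}Z_x'\mu^\circ-g_1(v)'Z\,g_2(v)}{|v|},\tag{A.6}
$$
plus a term linear in $Z$ with coefficient $O(|Y_e|)$. The linear maps $g_1$ and $g_2$ are injective.

In particular, $R_1$ is affine in either block $z\in\{Z_x,Z_u\}$. Denote its coefficient by $G=G_0(v,Z)+O(|Y_e|)$, where $G_0$ comes from (A.6). This coefficient does not depend on $z$.

When $\delta=1/2$, the argument for part (ii) applies to every regular statistic with these $P_0$ and $P_1$.

**Step 2: Reduction to radial frequencies.** Let $\gamma=\gamma_N$ in part (i) and $\gamma=(N+1)/4$ in part (ii).

Bound $\mathbf 1\{|S|\le\sqrt x\}$ from above and below by smooth functions of $|S|$ with transition width $T^{-\gamma}$. Subtract from each a fixed smooth step that equals one near zero. The differences are supported in a fixed compact subset of $(0,\infty)$. Their Fourier transforms are $O((1+|\tau|)^{-1})$, and are negligible beyond $T^{\gamma+\nu}$.

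Let $\chi\in C_c^\infty(0,\infty)$ equal one on that subset. Lemma 1(iii) and (F) handle the fixed step. They also handle the functions $\chi(|S|)e^{i\tau|S|}$ with $|\tau|\le T^{1/2-4\nu}$. For larger $|\tau|$, the Edgeworth integrals of these functions are negligible. The error is therefore at most
$$
CT^{-\gamma}+C\int_{T^{1/2-4\nu}}^{T^{\gamma+\nu}}\big|\mathbb E\,\chi(|S|)e^{i\tau|S|}\big|\,\frac{d\tau}{\tau}.\tag{A.7}
$$

**Step 3: Choice of a block.** Use a finite smooth partition of unity to confine $v$ to a small ball. We choose the block $z$ so that $G_0$ is bi-Lipschitz, with constants $T^{\pm C\nu}$, in some $n_0\ge N$ coordinates of $(v,Z)$ when the others are fixed.

If $|\mu^\circ|>T^{-2\nu}$, take $z=Z_u$. By (A.6), $G_0$ is an injective affine function of $Z_x'\mu^\circ/|\mu^\circ|\in\mathbb R^d$. Here $n_0=d$.

If $|\mu^\circ|\le T^{-2\nu}$, choose a block whose part $g_{1,z}(v)$ of $g_1(v)$ is bounded away from zero on the ball. Up to an error $O(T^{-\nu})$ in $C^1$,
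$$
G_0=-g_{1,z}(v)\,g_2(v)'/|v|.
$$
This map has an injective derivative. Indeed, if its derivative vanishes in a direction $\dot v$, then $g_2(\dot v)$ is parallel to $g_2(v)$, so $\dot v$ is parallel to $v$. Homogeneity of degree one then forces $\dot v=0$. By compactness, the map is uniformly bi-Lipschitz on small balls. Here $n_0=N$.

**Step 4: Only resonant points contribute.** Put
$$
\lambda=\tau/\sqrt T,\qquad \Delta=T^{7\nu}(1+\tau/T).
$$
In part (i), take $\mathcal R$ from Lemma 3(iii). In part (ii), let $\mathcal R$ be the ball of radius $\Delta$ about zero.

Let $\Xi$ be a smooth function that equals one within distance $\Delta$ of $\mathcal R$ and vanishes beyond distance $3\Delta$. Choose it with $j$th derivatives $O(\Delta^{-j})$. Split the integrand in (A.7) by the factors $\Xi(\lambda G)$ and $1-\Xi(\lambda G)$.

Consider the second piece. With all other variables fixed, it is $e^{i\lambda\langle G,z\rangle}$ times a function of bandwidth $T^{4\nu}(1+\tau/T)$ in $z$. By (F), its partial Fourier transform in $z$ is negligible on $\mathcal R$. So its full Fourier transform is negligible for $s_z\in\mathcal R$.

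If $M$ is present, it enters the phase only through $R_2$, so we may also assume $|s_M|\le T^{5\nu}(1+\tau/T)$. For $s_z\notin\mathcal R$, Lemma 3 then makes $\varphi$ negligible. The second piece therefore has negligible expectation.

**Step 5: The probability of resonance.** Let $p_\tau$ be the probability that $|U|\le3T^\nu$, that $v$ lies in a slight enlargement of the ball, and that $\operatorname{dist}(\lambda G,\mathcal R)\le C\Delta$. We claim that
$$
p_\tau\le T^{C\nu}
\begin{cases}(\lambda^{-1}+\lambda/T)^N&\text{in part (i)},\\(\lambda^{-1}+T^{-1/2})^N&\text{in part (ii)}.\end{cases}\tag{A.8}
$$

Outside a negligible event, $\lambda|Y_e|\le\Delta$. We may therefore replace $G$ by $G_0$.

The vectors $v$ and $Z$ are asymptotically uncorrelated, and each has a nonsingular limiting covariance. Esseen's concentration inequality bounds the probability of a ball of radius $t$ in $\mathbb R^n$ by $Ct^n$ times the integral of the modulus of the characteristic function over $|s|\le1/t$.

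By Lemma 1(i), the probability that $(v,Z)$ lies in a ball of radius $T^{-1/2+2\nu}$ is thus at most $C$ times its volume. Moving $(v,Z)$ by that distance changes $\lambda G_0$ by at most $\Delta$. It therefore suffices to bound the Lebesgue measure of the resonant set.

Fix all but the $n_0$ coordinates of Step 3. In part (ii), the resonant set has diameter at most $T^{C\nu}\Delta/\lambda$.

In part (i), $\Delta=o(\sqrt T)$ because $\gamma_N<3/2$. By Lemma 3(iii), the set consists of clusters of that diameter, separated by at least $T^{1/2-C\nu}/\lambda$. There are at most $T^{C\nu}(1+\lambda/\sqrt T)^{n_0}$ clusters.

Integrating over the remaining coordinates proves (A.8).

**Step 6: Curvature.** We need one further estimate.

**Lemma 4.** Let $T^{1/2-4\nu}\le\tau_0\le T^{1-10\nu}$ and $\kappa=T^{5\nu-1/2}\tau_0$. For $\tau\in[\tau_0,2\tau_0]$, let $\omega_\tau$ have bandwidth $\kappa$ and be supported in a common set $\mathcal B$ on which $|P_0u|\asymp1$. Then, up to a negligible term,
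$$
\int_{\tau_0}^{2\tau_0}\big|\mathbb E\,\omega_\tau(U)e^{i\tau|v|}\big|\frac{d\tau}{\tau}\le T^{C\nu}\Big(\frac{\tau_0}{T}\Big)^{(N+1)/2}\mathbb P\{\operatorname{dist}(U,\mathcal B)\le3/\kappa\}.
$$

*Proof.* Choose $n=\lfloor T^{1-2\nu}/\kappa^2\rfloor$ dates, spaced as in Lemma 2. Let $\mathcal G$ be generated by all other innovations.

At negligible cost, replace $U$ by $\tilde U=U^0+\sum_iu_i$ and $v$ by $v^0+T^{-1/2}\sum_i\ell(\varepsilon_{t_i})$. Here $U^0$ and $v^0$ are $\mathcal G$-measurable. Given $\mathcal G$, each $u_i$ is a centered function of $\varepsilon_{t_i}$.

The Marcinkiewicz–Zygmund inequality bounds each moment norm of both sums by $Cb\sqrt{n/T}$. So both sums have norm at most $1/\kappa$ outside a negligible event. We may therefore replace the integrand by the product of
$$
\omega_\tau(u)\chi_0(\kappa(u-U^0))\qquad\text{and}\qquad f_\tau(v)=\chi_0(\kappa(v-v^0))\,e^{i\tau|v|}.
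$$

The first factor vanishes unless $\operatorname{dist}(U^0,\mathcal B)\le2/\kappa$. It equals $\int\hat\omega_\tau(\zeta)e^{i\kappa\zeta'u}d\zeta$, where $\sup_\tau|\hat\omega_\tau(\zeta)|$ has a bounded integral.

It thus suffices to bound, uniformly in $\zeta$,
$$
\int_{\tau_0}^{2\tau_0}\!\int|\hat f_\tau(\sigma)|\prod_{i=1}^n|\varphi_i(\sigma)|\,d\sigma\,\frac{d\tau}{\tau},\tag{A.9}
$$
where $\varphi_i(\sigma)=\mathbb E[\exp\{iT^{-1/2}\sigma'\ell(\varepsilon_{t_i})+i\kappa\zeta'u_i\}\mid\mathcal G]$.

The transform $\hat f_\tau$ has three properties.

1. It is $O(\kappa^{-1}\tau^{-(N-1)/2})$. After rescaling by $\kappa$, the phase has a definite Hessian of order $\tau/\kappa^2$ in the $N-1$ directions orthogonal to $v^0$. The stationary phase bound (Stein, 1993, Chapter VIII) gives $C\kappa^{-N}(\tau/\kappa^2)^{-(N-1)/2}$.
2. It is negligible unless $\big||\sigma|-\tau\big|\le T^\nu\kappa$. This follows from $(\nabla^2+\tau^2)^jf_\tau=O((\tau\kappa)^j)$, where $\nabla^2$ is the Laplacian.
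3. It is negligible unless $|\sigma-\tau v^0/|v^0||\le T^\nu(\tau/\kappa+\kappa)$, by (F).

The radius in property 3 is $o(\sqrt T)$. Hence $\int|\hat f_\tau(\sigma)|\,d\tau/\tau$ is $O(T^\nu\tau_0^{-(N+1)/2})$, and it is negligible outside a tube covered by $C\kappa$ balls of radius $c\sqrt T$.

Put $\mathsf d_i=(2-2|\varphi_i|^2)^{1/2}$. This is the conditional $L^2$ distance between one and the exponential of the symmetrized phase. For $\sigma,\sigma_0$ in one ball, the triangle inequality cancels the term involving $\zeta$. Since $\operatorname{Var}\ell=I_N$, it gives
$$
\mathsf d_i(\sigma)+\mathsf d_i(\sigma_0)\ge c|\sigma-\sigma_0|/\sqrt T.
$$
Let $\sigma_0$ minimize $\sum_i\mathsf d_i^2$ on the ball. Then
$$
\prod_i|\varphi_i(\sigma)|\le\exp(-cn|\sigma-\sigma_0|^2/T),
$$
and the integral of the right side is at most $C(T/n)^{N/2}$.

Thus (A.9) is at most $T^{C\nu}\tau_0^{-(N+1)/2}\kappa^{N+1}$. Taking expectations over $\mathcal G$ proves the lemma. ∎

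**Step 7: Conclusion.** Suppose first that $\tau\le T^{1-10\nu}$. Then $|\lambda G|=o(\sqrt T)$, so only the part of $\mathcal R$ near zero is relevant.

On a dyadic interval of $\tau$, the piece retained in Step 4 has the form required by Lemma 4. Its common support lies in $\{|G|\le C\Delta/\lambda\}$. By (A.8), the interval contributes at most
$$
T^{C\nu}(\lambda/\sqrt T)^{(N+1)/2}\lambda^{-N}\le T^{-(N+1)/4+C\nu}.
$$

For $\tau>T^{1-10\nu}$, bound the retained piece by $p_\tau$. In part (ii), this is at most $T^{-N/2+C\nu}$, and $N/2\ge(N+1)/4$. In part (i), it is at most
$$
T^{C\nu}\{T^{-N/2}+T^{-(3/2-\gamma_N)N}\},
$$
and $(3/2-\gamma_N)N\ge\gamma_N$.

There are $O(\log T)$ dyadic intervals, so (A.7) is $O(T^{-\gamma+C\nu})$. Since $\nu$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 3

Let $\hat\theta$ be the value of $\theta$ in the bootstrap model. By Assumption 4, $\hat\theta-\theta=O_p(T^{-1/2})$. Outside a negligible event, it is $O(T^{-1/2+\nu})$.

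The bootstrap model then satisfies the relevant assumptions, with slightly weaker constants and with the finitely many moment bounds required. Theorems 1 and 2 therefore apply to it directly.

Take $k\ge\max(N,3)$, and let $\epsilon_T$ be the applicable remainder bound. Uniformly on $\mathcal I$,
$$
\mathbb P^*(W^*\le x)=F_{T,k}(x;\hat\theta)+O(\epsilon_T).
$$
The parameter enters $F_{T,k}$ only at order $T^{-1}$. This proves the assertions about distribution functions.

Let $c_T(\theta)$ solve $F_{T,k}(c_T;\theta)=1-a$ near the chi-square quantile. It is smooth in $(\theta,1/T)$, and it does not depend on $\theta$ at $1/T=0$. Outside a negligible event,
$$
c_a^*=c_T(\hat\theta)+O(\epsilon_T)=c_T(\theta)+O(\epsilon_T+T^{-3/2+\nu}).
$$
Since $\gamma_N<3/2$, this proves the first size bound in (ii).

When $\delta=1/2$, consider
$$
\tilde S=S\,\{c_T(\theta)/c_T(\hat\theta)\}^{1/2}.
$$
This statistic is regular and has the same $P_0,P_1,P_2$ as $S$. As noted in A.4 and A.5, its expansion holds with the same remainder.

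Its first two Edgeworth polynomials agree with those of $S$. The third is odd and integrates to zero over balls. Therefore
$$
\mathbb P(|\tilde S|^2\le x)=F_{T,k}(x;\theta)+O(T^{-2}+\epsilon_T).
$$
Evaluating at $x=c_T(\theta)\pm C\epsilon_T$ proves the remaining size bounds. ∎

### A.7 Proof of Theorem 4

We use two elementary facts. First, a polynomial of degree at most two in a Gaussian vector has a characteristic function without zeros. Second, for a smooth compactly supported $\chi$, a function $H$ of bounded variation and $\tau\ge1$,
$$
\Big|\int\chi(t)e^{i\tau t}\,dH(t)\Big|\le C\tau\sup_{\operatorname{supp}\chi}|H|.\tag{A.10}
$$
Set $\tau=\pi\sqrt T$. At this frequency, the integrals against any Edgeworth approximation are negligible.

**Part (i).** Since the autoregressive coefficient is $c_0/\sqrt T$,
$$
\sqrt T\,S=\sum_t\varepsilon_t\varepsilon_{t-1}+c_0T^{-1/2}\sum_t\varepsilon_t\varepsilon_{t-2}+P_1(U)+o_p(1).
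$$
The first sum has the parity of $T$. The remaining terms converge, jointly with $S$, to a polynomial of degree at most two in a Gaussian vector. For a wide enough cutoff $\chi$, the modulus of $\mathbb E\chi(S)e^{i\tau S}$ therefore has a positive limit. Now apply (A.10).

**Part (ii), Step 1: A limit formula.** We treat the true and bootstrap models together. Let $e_t\in\{\pm1\}^N$ be i.i.d. jointly with the innovations, with a law that tends to the uniform law. Put $v=T^{-1/2}\sum_t(e_t-\mathbb Ee_t)$.

We allow $U$ to contain $v$ and finitely many further centered, normalized sums of variables that are i.i.d. jointly with $(e_t,\varepsilon_t)$. The proofs of Lemmas 1 and 2 are unaffected.

Suppose that $U\Rightarrow U_\infty$ and $S=v+T^{-1/2}Q_T(U)$. Suppose also that $Q_T\to Q$ pointwise, and that $Q_T$ and its derivatives are $O(1+|u|^2)$ on $|u|\le2T^\nu$. We claim that, for $\chi\in C_c^\infty(0,\infty)$,
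$$
\begin{aligned}
&\tau^{(N-1)/2}\,\mathbb E\chi(|S|)e^{i\tau|S|}\\
&\quad=c_N\sum_{l\in\mathbb Z^N,\ |l|=1}e^{i\tau l'v}\int_0^\infty\chi(t)\,t^{(N-1)/2}e^{-t^2/2}\,\mathbb E\big[e^{i\pi l'Q(U_\infty)}\mid v_\infty=tl\big]\,dt+o(1),
\end{aligned}\tag{A.11}
$$
where $c_N\ne0$. The factors $e^{i\tau l'v}$ are nonrandom, because $v$ lies on a lattice.

To prove this, define
$$
\omega_T(u)=\chi_0(u/T^\nu)\,\chi(|S|)\,e^{i\tau(|S|-|v|)},\qquad \Upsilon_T(\sigma)=\mathbb E\,e^{i\sigma'v}\omega_T(U).
$$
The derivatives of $\omega_T$ have polynomial growth, uniformly in $T$. Moreover, $\omega_T\to\omega=\chi(|v|)e^{i\pi v'Q/|v|}$.

On the cube $[-\tau/2,\tau/2]^N$, we have $|\Upsilon_T(\sigma)|\le C_j(1+|\sigma|)^{-j}$ for every $j$. For $|\sigma|\le T^{5\nu}$, this follows from Lemma 1(ii) and integration by parts in the nondegenerate Gaussian vector $v_\infty$.

For larger $\sigma$ in the cube, (F) restricts the frequencies of $\omega_T$ to norm at most $T^{3\nu}$. In Lemma 2, we then have
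$$
D_0=T^{-1/2}\sigma'(e_t-\tilde e_t)+O_{L^2}(T^{3\nu-1/2}).
$$
Hence $\mathbb E(1-\cos D_0)\ge c|\sigma|^2/T$, and $\Upsilon_T(\sigma)$ is negligible.

Let $\rho_T(y)=(2\pi)^{-N}\int_{\rm cube}e^{-i\sigma'y}\Upsilon_T(\sigma)\,d\sigma$. By dominated convergence, $\rho_T$ converges uniformly, with its derivatives, to $\phi_N(y)\,\mathbb E[\omega(U_\infty)\mid v_\infty=y]$.

Choose $\chi_1\in C_c^\infty(0,\infty)$ equal to one near the support of $\chi$. Fourier inversion and the identity $\Upsilon_T(\sigma+\tau l)=e^{i\tau l'v}\Upsilon_T(\sigma)$ give, up to a negligible term,
$$
\mathbb E\chi(|S|)e^{i\tau|S|}=\sum_{l\in\mathbb Z^N}e^{i\tau l'v}\int\chi_1(|y|)\,e^{i\tau(|y|-l'y)}\rho_T(y)\,dy.
$$

For $|l|\ne1$, the phase has gradient of norm at least $c\tau(1+|l|)$. These terms have a negligible sum. For $|l|=1$, the critical set is the ray $y=tl$, $t>0$. There the phase vanishes and its transverse Hessian is $\tau I/t$. Stationary phase gives (A.11).

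**Step 2: The true distribution.** In the stated model, all nonconstant regressors have mean zero. Equation (2) then gives $P_0U=T^{-1/2}\sum_t\varepsilon_{u,t}$. So (A.11) applies with $e_t=\varepsilon_{u,t}$, $Q=P_1$ and $e^{i\tau l'v}=(-1)^T$.

Signed permutations of the equations preserve the model and act equivariantly on $S$. The $2N$ conditional expectations in (A.11) are therefore equal. They are continuous in $t$ and do not vanish.

Take a nonzero $\chi\ge0$ concentrated near a point whose square is interior to $\mathcal I$. The modulus of (A.11) then tends to some $c_*>0$. Applying (A.10) proves the first lower bound.

**Step 3: The bootstrap distribution.** Include enough higher moments in $U$. Consider the event on which $|U|\le C_1$ and every diagonal entry of $Z_u\Gamma^{-1}Z_u'$ is at least $C_2$. The limit law of $Z$ is nondegenerate. So for each $C_2$ and large enough $C_1$, this event has probability bounded away from zero.

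Let $\tilde B$ be the restricted slope estimator. On this event, the centered residuals of the error block are
$$
\varepsilon_{u,t}-\bar\varepsilon_u-T^{-1/2}j_t,
$$
where $j_t$ is the centered version of $\sqrt T\tilde B\varepsilon_{x,t}+(Z_u\Gamma^{-1}+o(1))X_t$.

Thus the bootstrap resamples pairs $(e_t^*,j_t^*)$, independently of the regressor innovations. Since $\hat\theta-\theta=O(T^{-1/2})$,
$$
S^*=v^*+T^{-1/2}\Big\{Q_T^*(U^*)-T^{-1/2}\sum_tj_t^*\Big\}.
$$
Here $U^*$ is the bootstrap version of $(Z,Y)$, and $Q_T^*$ satisfies the bounds of Step 1.

Take any sequence of samples in the event, and pass to a subsequence along which all coefficients converge. In the limiting empirical law, $j_t$ is independent of $\varepsilon_{u,t}$. Hence $T^{-1/2}\sum_tj_t^*$ is asymptotically Gaussian and independent of $(v^*,U^*)$. Each of its coordinates has limiting variance at least $C_2$.

Every conditional expectation in (A.11) therefore has modulus at most $e^{-\pi^2C_2/2}$. For large $C_2$ and all large $T$, the bootstrap version of (A.11) has modulus below $c_*/2$ throughout the event.

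Apply (A.10) to the difference between the true and bootstrap distribution functions of $|S|$. This proves the second lower bound. ∎

## References

Andrews, D. W. K. (2002), "Higher-Order Improvements of a Computationally Attractive k-Step Bootstrap for Extremum Estimators," *Econometrica*, 70, 119–162.

Angst, J. and Poly, G. (2017), "A Weak Cramér Condition and Application to Edgeworth Expansions," *Electronic Journal of Probability*, 22.

Bai, Z. D. and Rao, C. R. (1991), "Edgeworth Expansion of a Function of Sample Means," *Annals of Statistics*, 19, 1295–1315.

Bentkus, V. and Götze, F. (1997), "Uniform Rates of Convergence in the CLT for Quadratic Forms in Multidimensional Spaces," *Probability Theory and Related Fields*, 109, 367–416.

Beran, R. (1988), "Prepivoting Test Statistics: A Bootstrap View of Asymptotic Refinements," *Journal of the American Statistical Association*, 83, 687–697.

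Bose, A. (1988), "Edgeworth Correction by Bootstrap in Autoregressions," *Annals of Statistics*, 16, 1709–1722.

Dolgopyat, D. (1998), "On Decay of Correlations in Anosov Flows," *Annals of Mathematics*, 147, 357–390.

Esseen, C.-G. (1945), "Fourier Analysis of Distribution Functions," *Acta Mathematica*, 77, 1–125.

Féray, V., Méliot, P.-L., and Nikeghbali, A. (2016), *Mod-φ Convergence: Normality Zones and Precise Deviations*, Springer.

Fernando, K. and Liverani, C. (2021), "Edgeworth Expansions for Weakly Dependent Random Variables," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 469–505.

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), "A Test of the Efficiency of a Given Portfolio," *Econometrica*, 57, 1121–1152.

Götze, F. (1979), "Asymptotic Expansions for Bivariate von Mises Functionals," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 50, 333–355.

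Götze, F. and Hipp, C. (1983), "Asymptotic Expansions for Sums of Weakly Dependent Random Vectors," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Geb gebiete*, 64, 211–239.

Götze, F. and Hipp, C. (1994), "Asymptotic Distribution of Statistics in Time Series," *Annals of Statistics*, 22, 2062–2088.

Götze, F. and Zaitsev, A. Yu. (2014), "Explicit Rates of Approximation in the CLT for Quadratic Forms," *Annals of Probability*, 42, 354–397.

Hall, P. (1992), *The Bootstrap and Edgeworth Expansion*, Springer.

Hall, P. and Horowitz, J. L. (1996), "Bootstrap Critical Values for Tests Based on Generalized-Method-of-Moments Estimators," *Econometrica*, 64, 891–916.

Horowitz, J. L. (2019), "Bootstrap Methods in Econometrics," *Annual Review of Economics*, 11, 193–224.

Moriya, K. and Noda, A. (2026), "Finite-Sample Properties of Model Specification Tests for Multivariate Dynamic Regression Models," arXiv:2601.21272.

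Singh, K. (1981), "On the Asymptotic Accuracy of Efron's Bootstrap," *Annals of Statistics*, 9, 1187–1195.

Stein, E. M. (1993), *Harmonic Analysis*, Princeton University Press.
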